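\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\liml}{\overset{\mathcal L}{\longrightarrow}}

\begin{document}
\title[Exact moment conditions for the Nadaraya-Watson estimator]{On the exact moment conditions for the Nadaraya-Watson estimator driven by the recursive SIR method}
\author{Claude}
\date{Autonomous unpublished manuscript}

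\begin{abstract}
We study the recursive Nadaraya-Watson estimator of the link function in a single-index model, the index being estimated by recursive sliced inverse regression. For the bandwidth $n^{-\alpha}$, its asymptotic normality was known when $\alpha>1/3$ and the covariates have six moments. We show that the critical number of moments is $4/(1+\alpha)$, and we reach the rate-optimal value $\alpha=1/5$. For elliptical covariates with finite variance, we give necessary and sufficient conditions for the law of the iterated logarithm and for the central limit theorem. We also find the exact order of the error, and stable limit laws below the threshold. Finally, we show that two moments are enough after a modification of the index estimator.
\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper is concerned with the recursive estimation of the link function $f$ in the single-index model
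\begin{equation}\label{MODEL}
Y_n=f(\theta'X_n)+\veps_n,\qquad n\ge1,
\end{equation}
where the covariates $X_n$ take their values in $\dR^p$ and $\theta\neq0$ is unknown. The parameter is estimated by the recursive form $\wh\theta_n$, due to \cite{NS} and \cite{BNS1}, of the sliced inverse regression (SIR) of Li \cite{LI} and Duan and Li \cite{DL}. The link is then estimated, for $x\in\dR$, by
\begin{equation}\label{RNW}
\wh f_n(x)=\frac{\sum_{k=1}^nW_k(x)Y_k}{\sum_{k=1}^nW_k(x)},
\qquad
W_k(x)=\frac1{h_k}K\Bigl(\frac{x-\wh\theta_{k-1}^{\,\prime}X_k}{h_k}\Bigr),
\end{equation}
where $K$ is a kernel, $h_k=k^{-\alpha}$ with $0<\alpha<1$, and $0/0=0$. We want to know exactly when $\wh f_n$ obeys the same limit theorems as if $\theta$ were known.

Much is known when no index has to be estimated. H\"ardle \cite{HAR} obtained a law of the iterated logarithm for the Nadaraya-Watson estimator. For its recursive versions, asymptotic normality can be found in Roussas and Tran \cite{RT}, and sharp laws of the iterated logarithm in Huang, Chen and Wu \cite{HCW}. For non recursive smoothers with estimated regressors, Mammen, Rothe and Schienle \cite{MRS} expanded the effect of the first step. Forzani, Rodriguez and Sued \cite{FRS} proved that an estimated index does not alter the Gaussian limit, provided that it is $\sqrt n$-consistent and $nh_n^2\to\infty$.

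The closest work is that of Bercu, Nguyen and Saracco \cite{BNS}, who introduced \eqref{RNW}. Given a moment of order $a>2$ for the covariates, they state an almost sure bound in which the estimation of $\theta$ costs $n^{1/a-1/2}\sqrt{\log\log n}$. They also prove asymptotic normality for $1/3<\alpha<1$, with six moments for the covariates and more than two for the noise.

We improve both results. For elliptical covariates, which are the natural setting of SIR, the cost of estimating $\theta$ falls to $n^{2/a-1}$. At a point where $xf'(x)\ne0$, the central limit theorem holds if and only if
$$
\lim_{y\to\infty}y^{4/(1+\alpha)}\,\dP(\|X_1\|>y)=0,
$$
and a slightly different condition characterizes the law of the iterated logarithm. The noise only needs a variance, and $\alpha=1/5$ is allowed for smooth links. The threshold lies below four moments, where $\wh\theta_n$ is no longer $\sqrt n$-consistent. The main task is therefore to compute the accumulated effect of the errors $\wh\theta_k-\theta$, and to bound it from below without any regularity of the tails.

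Section 2 describes the SIR estimator under two moments. The theorems are stated in Section 3 and applied to Student covariates in Section 4. Their proofs occupy Appendices A to D.

\section{ON THE RECURSIVE SIR METHOD}

We write $(X,\veps,Y)$ for a generic observation and $\LL y=\log\log\max(y,e^e)$. The positive constants $c$ and $C$ may change from line to line. The following hypothesis is in force throughout.
\begin{itemize}
\item[(H$_1$)] The sequences $(X_n)$ and $(\veps_n)$ are i.i.d. and independent of each other. The vector $X$ is square integrable, with mean $\mu$ and positive definite covariance $\Sigma$. The noise is centered, with variance $0<\sigma^2<\infty$.
\end{itemize}
Split $\dR$ into two slices $I_1,I_2$, each containing $Y$ with positive probability, and let $d=\E[X|Y\in I_1]-\E[X|Y\in I_2]$. Under the linear condition, which requires $\E[X|\theta'X]$ to be affine in $\theta'X$, the vector $\Sigma^{-1}d$ is collinear with $\theta$, see \cite{LI}. As in \cite{BNS}, we always assume this condition and $d\ne0$, and we fix the scale of the index by $\theta=\Sigma^{-1}d$. The recursion of \cite{NS}, \cite{BNS1} computes, by rank-one updates,
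$$
\wh\theta_n=\Sigma_n^{-1}d_n,\qquad
\Sigma_n=\frac1n\sum_{k=1}^n(X_k-\overline X_n)(X_k-\overline X_n)',
$$
where $d_n$ is the difference of the two empirical slice means. We set $\wh\theta_n=0$ as long as this expression is undefined. Let $\xi_k=(X_k-\mu)(X_k-\mu)'\theta-\Sigma\theta$ and
$$
S_n=\sum_{k=1}^n\xi_k,\qquad A_n=\sum_{k=1}^n\frac{S_k}k,\qquad B_n=\sum_{k=1}^n\frac{\|S_k\|}k.
$$

\begin{lem}\label{LSIR}
The estimator $\wh\theta_n$ is strongly consistent and
\begin{equation}\label{SIR}
\wh\theta_n-\theta=-\bigl(\Sigma^{-1}+o(1)\bigr)\frac{S_n}n+\cO\Bigl(\sqrt{\frac{\LL n}n}\Bigr)\qquad\text{a.s.}
\end{equation}
If $X$ has a moment of order $2\le a<4$, then $\wh\theta_n-\theta=o(n^{2/a-1})$ a.s.
\end{lem}

\begin{proof}
We have $\Sigma_n\to\Sigma$ a.s. and, for $n$ large,
$$
\Sigma_n(\wh\theta_n-\theta)=d_n-d-\frac{S_n}{n}+(\overline X_n-\mu)(\overline X_n-\mu)'\theta .
$$
By the Hartman-Wintner law, $d_n-d$ and $\overline X_n-\mu$ are $\cO(\sqrt{\LL n/n})$, which gives \eqref{SIR}. The Marcinkiewicz-Zygmund law gives $S_n=o(n^{2/a})$.
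\end{proof}

\begin{rem}\label{RSIR}
Lemma 2.1 of \cite{BNS} states the rate $\sqrt{\LL n/n}$ for square integrable covariates. By \eqref{SIR} and Strassen's converse to the law of the iterated logarithm \cite{STR}, this rate forces $\E[(\theta'X)^4]<\infty$. We make no use of that lemma.
\end{rem}

The size of $S_n$ is measured by a version of the function of Klass \cite{KLA}. Let $R=\|\Sigma^{-1/2}(X-\mu)\|$ and, for $t>0$,
$$
\Psi(t)=\E\Bigl[\min\Bigl(\frac{R^4}{t^2},\frac{R^2}t\Bigr)\Bigr].
$$
This function decreases continuously from $+\infty$ to $0$. We define $\kappa_n$ by $n\Psi(\kappa_n)=1$.

\begin{lem}\label{LK}
The sequence $(\kappa_n/\sqrt n)$ is nondecreasing, $\kappa_n=o(n)$, and $\E\|S_n\|+\E[B_n]\le C\kappa_n$. For $1<q<2$, we have $\kappa_n=o(n^{1/q})$ if and only if $y^{2q}\dP(\|X\|>y)\to0$.
\end{lem}

\begin{proof}
The first two claims hold because $t^2\Psi(t)$ is nondecreasing and $t\Psi(t)\to0$. Truncation gives
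$$
\E\|S_n\|\le C\bigl(n\E[R^4\rI_{\{R^2\le\kappa_n\}}]\bigr)^{1/2}+Cn\E[R^2\rI_{\{R^2>\kappa_n\}}]\le C\kappa_n,
$$
and the bound on $\E[B_n]$ follows from $\kappa_k\le\kappa_n\sqrt{k/n}$ for $k\le n$. By monotonicity, $\kappa_n^q/n\to0$ is equivalent to $t^q\Psi(t)\to0$. Finally,
$$
\dP(R^2>t)\le\Psi(t)=\int_0^12y\,\dP(R^2>ty)\,dy+\int_1^\infty\dP(R^2>ty)\,dy.
$$
By dominated convergence, $t^q\Psi(t)\to0$ if and only if $t^q\dP(R^2>t)\to0$.
\end{proof}

\section{MAIN RESULTS}

The kernel $K$ is a bounded symmetric probability density with compact support, and $\nu^2=\int K^2$. We fix $x\in\dR$ and use the following hypotheses.
\begin{itemize}
\item[(H$_2$)] There is a neighborhood $\Theta\times J$ of $(\theta,x)$ such that, for $t\in\Theta$, the variable $t'X$ has a density $u\mapsto g(t,u)$ on $J$. The function $g$ is continuous and positive at $(\theta,x)$.
\item[(H$_3$)] The function $f$ is Lipschitz on $\dR$.
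\item[(H$_4$)] On $\Theta\times J$, the function $\E[\|X\|^2|t'X=u]$ has a bounded version, and $m(t,u)=\E[X|t'X=u]$ has a version which is continuous at $(\theta,x)$.
\item[(H$_5$)] Either $\alpha>1/3$, or else $\alpha\ge1/5$, the function $f$ is $C^2$ near $x$, and $\partial_ug$ exists on $\Theta\times J$ and is continuous at $(\theta,x)$.
\end{itemize}
The converse statements concern elliptical covariates and nondegenerate points.
\begin{itemize}
\item[(E)] The vector $X$ has a positive $C^1$ density which depends on $z\in\dR^p$ only through $\|\Sigma^{-1/2}(z-\mu)\|$.
\item[(ND)] The function $f$ is $C^1$ near $x$ and $xf'(x)\ne0$.
\end{itemize}

\begin{lem}\label{LE}
Under \textup{(E)}, hypotheses \textup{(H$_2$)}, \textup{(H$_4$)} and the condition on $g$ in \textup{(H$_5$)} hold at every $x$, with $m(t,u)=\mu+(u-t'\mu)\Sigma t/(t'\Sigma t)$.
\end{lem}

\begin{proof}
The case $p=1$ is immediate. For $p\ge2$, let $\phi(\|\cdot\|)$ be the density of $\Sigma^{-1/2}(X-\mu)$ and, for $j=0,2$,
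$$
\varphi_j(w)=\int_{\dR^{p-1}}\|(w,y)\|^j\phi(\|(w,y)\|)\,dy .
$$
Given $T\ge1$, use a smooth cutoff to write $\phi=\phi_1+\phi_2$, with $\phi_1$ compactly supported and $\phi_2=0$ on $[0,T]$. The contribution of $\phi_1$ to $\varphi_j$ is $C^1$. For $|w|<T/2$, that of $\phi_2$ is a multiple of
$$
\int_T^\infty\phi_2(\rho)\rho^{j+p-2}(1-w^2/\rho^2)^{(p-3)/2}d\rho,
$$
which is smooth in $w$ since $\E[R]<\infty$. Thus $\varphi_0$ and $\varphi_2$ are positive and $C^1$. With $w=(u-t'\mu)/\sqrt{t'\Sigma t}$, rotation invariance gives $g(t,u)=\varphi_0(w)/\sqrt{t'\Sigma t}$, $\E[R^2|t'X=u]=\varphi_2(w)/\varphi_0(w)$, and the formula for $m$.
\end{proof}

The asymptotic variance is $\tau^2=\sigma^2\nu^2/((1+\alpha)g(\theta,x))$. The asymptotic bias is $\beta=0$ for $\alpha>1/5$ while, for $\alpha=1/5$,
$$
\beta=\frac53\Bigl(\frac{f''(x)}2+\frac{f'(x)\,\partial_ug(\theta,x)}{g(\theta,x)}\Bigr)\int_\dR y^2K(y)\,dy .
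$$
We begin with general covariates.

\begin{thm}\label{T1}
Assume \textup{(H$_1$)} to \textup{(H$_3$)}. Put $a_0=2$ if \textup{(H$_4$)} holds and $a_0=2+\alpha$ otherwise, and let $X$ have a moment of order $a\ge a_0$. Then $\wh f_n(x)$ is strongly consistent and
\begin{equation}\label{RATE}
\wh f_n(x)-f(x)=\cO(n^{-\alpha})+\cO\bigl(\sqrt{n^{\alpha-1}\LL n}\bigr)+o(n^{a_0/a-1})\qquad\text{a.s.}
\end{equation}
If moreover \textup{(H$_5$)} holds and $a\ge2a_0/(1+\alpha)$, then for both signs
\begin{equation}\label{LIL}
\limsup_{n\to\infty}\ \pm\sqrt{\frac{nh_n}{2\LL n}}\bigl(\wh f_n(x)-f(x)\bigr)=\tau\qquad\text{a.s.}
\end{equation}
and
\begin{equation}\label{CLT}
\sqrt{nh_n}\bigl(\wh f_n(x)-f(x)\bigr)\liml\cN(\beta,\tau^2).
\end{equation}
\end{thm}

\begin{proof}See Appendix A.\end{proof}

\begin{rem}
The proofs in \cite{BNS} use \textup{(H$_2$)} together with a bound on $\partial_u^2g$, and we read the sampling hypothesis made there as i.i.d. sampling. Since $2a_0/(1+\alpha)<4$, Theorem \ref{T1} contains the central limit theorem of \cite{BNS}, even without \textup{(H$_4$)}. Under \textup{(H$_4$)}, the last power in \eqref{RATE} is the square of the power $n^{1/a-1/2}$ found there. Without \textup{(H$_4$)}, it is still smaller when $a>2+2\alpha$. This includes the range $a\ge4$, which is not affected by Remark \ref{RSIR}.
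\end{rem}

The next two theorems are our main results. They give the exact conditions for \eqref{LIL} and \eqref{CLT}, with no moment assumed beyond the second.

\begin{thm}\label{T2}
Assume \textup{(H$_1$)} to \textup{(H$_5$)}. Then \eqref{LIL} holds as soon as
\begin{equation}\label{MOM}
\E\Bigl[\Bigl(\frac{\|X\|^4}{\LL\|X\|}\Bigr)^{1/(1+\alpha)}\Bigr]<\infty .
\end{equation}
Under \textup{(E)} and \textup{(ND)}, this condition is also necessary. More precisely, if it fails, then
\begin{equation}\label{NOLIL}
\limsup_{n\to\infty}\sqrt{\frac{nh_n}{\LL n}}\,\bigl|\wh f_n(x)-f(x)\bigr|=+\infty\qquad\text{a.s.}
\end{equation}
\end{thm}

\begin{proof}See Appendix B.\end{proof}

\begin{thm}\label{T3}
Assume \textup{(H$_1$)} to \textup{(H$_5$)}. Then \eqref{CLT} holds as soon as
\begin{equation}\label{TAIL}
\lim_{y\to\infty}y^{4/(1+\alpha)}\,\dP(\|X\|>y)=0 .
\end{equation}
Assume also \textup{(E)} and \textup{(ND)}. Then \eqref{TAIL} is necessary for \eqref{CLT}. Furthermore, whether or not \eqref{TAIL} holds, the sequence
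\begin{equation}\label{ORDER}
\frac{\wh f_n(x)-f(x)}{(nh_n)^{-1/2}+\kappa_n/n}
\end{equation}
is tight, and none of its subsequences tends to zero in probability.
\end{thm}

For regularly varying tails, we can identify the law which replaces the Gaussian one. Let $\omega$ be uniform on the unit sphere of $\dR^p$ and
$$
\chi=f'(x)\bigl(m(\theta,x)'\Sigma^{-1/2}\omega\bigr)\bigl(\theta'\Sigma^{1/2}\omega\bigr).
$$
For $1<\gamma<2$, let $\cS$ be the centered $\gamma$-stable variable with $\E[e^{iy\cS}]=\exp(\Gamma(1+\gamma)\psi(y))$, where
$$
\psi(y)=\E\int_0^\infty\bigl(e^{iy\rho\chi}-1-iy\rho\chi\bigr)\gamma\rho^{-\gamma-1}d\rho .
$$

\begin{thm}\label{T4}
Assume \textup{(H$_1$)}, \textup{(H$_3$)}, \textup{(H$_5$)}, \textup{(E)} and \textup{(ND)}. Suppose that $\dP(R^2>t)$ is regularly varying of index $-\gamma$, and choose $\ell_n$ such that $n\dP(R^2>\ell_n)\to1$. If $\ell_n/n^{(1+\alpha)/2}\to\infty$, in particular if $2\gamma<4/(1+\alpha)$, then
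$$
\frac n{\ell_n}\bigl(\wh f_n(x)-f(x)\bigr)\liml\cS .
$$
If $\ell_n/n^{(1+\alpha)/2}\to\ell<\infty$, then $\sqrt{nh_n}(\wh f_n(x)-f(x))$ converges in law to $G+\ell\cS$, where $G\sim\cN(\beta,\tau^2)$ is independent of $\cS$.
\end{thm}

\begin{proof}Theorems \ref{T3} and \ref{T4} are proved in Appendix C.\end{proof}

The same threshold appears in the estimation of $\E[Y|X=z]=f(\theta'z)$, a quantity which does not depend on the scale chosen for $\theta$. The predictor below is studied in \cite{BNS} by simulation.

\begin{thm}\label{T5}
Assume \textup{(H$_1$)}, \textup{(H$_3$)} and \textup{(E)}. Let $K$ be Lipschitz, let $z\in\dR^p$, and let $f$ be $C^2$ near $x=\theta'z$. If $1/5\le\alpha<1/3$, then \eqref{TAIL} implies
\begin{equation}\label{PRED}
\sqrt{nh_n}\bigl(\wh f_n(\wh\theta_n^{\,\prime}z)-f(\theta'z)\bigr)\liml\cN(\beta,\tau^2).
\end{equation}
The converse is true in this range if $z\ne0$, $f'(x)\ne0$ and $X$ has a moment of some order greater than $2$. If $1/3\le\alpha<1/2$, a moment of order $2/(1-\alpha)$ implies \eqref{PRED}.
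\end{thm}

By \eqref{SIR}, the obstruction comes from $\Sigma_n$ alone. Other scatter matrices have already been used in SIR for heavy-tailed data, see for instance \cite{CZZ}. We use a recursive version of the Gini covariance \cite{SY}. With the sign taken coordinatewise, let
$$
\cG_n=\frac1n\sum_{k=2}^n(X_k-X_{k-1})\sgn(X_k-X_{k-1})',
\qquad
\theta_n^*=\bigl(\cG_n\diag(\cG_n)\bigr)^{-1}d_n,
$$
and $\theta^*_n=0$ when this is undefined. Here $\diag$ denotes the diagonal part. The matrix $n\cG_n$ is again updated by terms of rank one.

\begin{thm}\label{T6}
Assume \textup{(H$_1$)}, \textup{(H$_3$)} and \textup{(E)}. Then $\theta_n^*$ converges a.s. to $\theta^*=\theta/c_*^2$ for some $c_*>0$. Write \eqref{MODEL} with the index $\theta^*$ and the link $f(c_*^2\,\cdot)$, and replace $\wh\theta_n$ by $\theta_n^*$ everywhere. Then \eqref{LIL} and \eqref{CLT} hold under \textup{(H$_5$)}, with no further moment condition. So does \eqref{PRED} for $1/5\le\alpha<1/2$, if $K$ is Lipschitz and the link is $C^2$ near $x=z'\theta^*$.
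\end{thm}

\begin{proof}Theorems \ref{T5} and \ref{T6} are proved in Appendix D.\end{proof}

\section{ILLUSTRATION ON STUDENT COVARIATES}

Let $X$ have a multivariate Student distribution with $a>2$ degrees of freedom. Then (E) holds and $\dP(R>y)\sim Cy^{-a}$. Under (H$_3$), (H$_5$) and (ND), the error of $\wh f_n(x)$ behaves as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}\hline
 & Order & Limit law & Law \eqref{LIL}\\\hline
$a>4/(1+\alpha)$ & $n^{(\alpha-1)/2}$ & Gaussian & holds\\
$a=4/(1+\alpha)$ & $n^{(\alpha-1)/2}$ & Gaussian plus stable & fails\\
$a<4/(1+\alpha)$ & $n^{2/a-1}$ & stable of index $a/2$ & fails\\\hline
\end{tabular}
\end{center}
For $\alpha=1/5$, the rate $n^{-2/5}$ is thus attained exactly when $a\ge10/3$. The modified estimator of Theorem \ref{T6} attains it for every $a>2$.

The criteria \eqref{MOM} and \eqref{TAIL} agree on this family, but not in general. If $\dP(R>y)\sim Cy^{-4/(1+\alpha)}/\log y$, then \eqref{CLT} and \eqref{NOLIL} hold simultaneously.

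\appendix
\section{PROOF OF THEOREM \ref{T1}}

We use the notation
$$
r=\frac2{1+\alpha}\in\,]1,2[,\qquad s_n=n^{1/r}=\frac n{\sqrt{nh_n}},\qquad g_0=g(\theta,x),
$$
and we write $\E_k$ for the conditional expectation given $\cF_{k-1}=\sigma(X_j,\veps_j,\ j<k)$. We need two results on square integrable martingale differences $(D_k)$.
\begin{itemize}
\item[(M$_1$)] If $(U_k)$ is positive, predictable and increases to infinity, and if $\sum\E_k[D_k^2]/U_k^2<\infty$ a.s., then $\sum_{k\le n}D_k=o(U_n)$ a.s. See \cite[Theorem 2.18]{HH}.
\item[(M$_2$)] Let $\sigma_n^2=\sum_{k\le n}\E[D_k^2]\to\infty$. If $\sum\E[D_k^4]/\sigma_k^4<\infty$ and $\sigma_n^{-2}\sum_{k\le n}D_k^2\to1$ a.s., then $\limsup\pm(2\sigma_n^2\LL\sigma_n^2)^{-1/2}\sum_{k\le n}D_k=1$ a.s. This is a special case of the theorem of Heyde and Scott \cite{HS}.
\end{itemize}

\subsection*{The decomposition}
Shrink $\Theta\times J$ so that it is bounded and $g$ is bounded on it. Let $t_k=\wh\theta_{k-1}$ if $\wh\theta_{k-1}\in\Theta$ and $t_k=\theta$ otherwise, and put $\delta_k=t_k-\theta$. Choose a neighborhood $J_0$ of $x$ and $k_0$ such that $J_0+h_k\operatorname{supp}K\subset J$ for $k\ge k_0$. From now on, $W_k(u)$ is defined with $t_k$ in place of $\wh\theta_{k-1}$, and is zero for $k<k_0$. By Lemma \ref{LSIR}, this a.s. alters finitely many weights. As in \cite{BNS}, we write
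\begin{equation}\label{DEC}
\wh f_n(u)-f(x)=\frac{P_n(u)+Q_n(u)+\cO(1)}{N_n(u)+\cO(1)}\qquad\text{a.s.}
\end{equation}
uniformly in $u$, where $N_n(u)=\sum_{k\le n}W_k(u)$ and
$$
P_n(u)=\sum_{k=1}^nW_k(u)\veps_k,\qquad Q_n(u)=\sum_{k=1}^nW_k(u)\bigl(f(\theta'X_k)-f(x)\bigr).
$$
The argument is omitted when $u=x$. For $j\ge1$, $k\ge k_0$ and $u\in J_0$,
\begin{equation}\label{WJ}
h_k^{j-1}\E_k[W_k^j(u)]=\int_\dR K^j(y)g(t_k,u+h_ky)\,dy .
\end{equation}
This is bounded by a constant, and tends a.s. to $g_0\int K^j$ as $k\to\infty$ and $u\to x$. Since $\sum k^{\alpha-2}<\infty$, we may apply (M$_1$) to $W_k-\E_k[W_k]$ with $U_k=k$, and to $W_k^2-\E_k[W_k^2]$ with $U_k=s_k^2$. We get
\begin{equation}\label{NV}
\frac{N_n}n\to g_0,\qquad\frac{\sigma^2}{s_n^2}\sum_{k=1}^nW_k^2\to g_0^2\tau^2\qquad\text{a.s.}
\end{equation}

\subsection*{The noise term}
Condition on $\mathcal X=\sigma(X_k,\,k\ge1)$. Then $W_k$ is a function of $\veps_1,\dots,\veps_{k-1}$, so $(P_n)$ is a martingale with bracket $\sigma^2\sum_{k\le n}W_k^2$. By Fubini's theorem, \eqref{NV} holds for almost every realization of the covariates. Lindeberg's condition follows from \eqref{NV}, from $\sigma^2<\infty$ and from $\max_{k\le n}W_k/s_n\le C(nh_n)^{-1/2}$. The martingale central limit theorem \cite[Corollary 3.1]{HH} gives, for all $y\in\dR$,
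\begin{equation}\label{CCLT}
\E\Bigl[\exp\Bigl(\frac{iyP_n}{g_0s_n}\Bigr)\Big|\mathcal X\Bigr]\to e^{-\tau^2y^2/2}\qquad\text{a.s.}
\end{equation}

Next, let $\bar\veps_k$ be $\veps_k\rI_{\{\veps_k^2\le kh_k\}}$ minus its mean, and let $D_k=W_k\bar\veps_k$. By \eqref{WJ},
\begin{align*}
\sum_k\frac{\E|W_k\veps_k-D_k|}{s_k}&\le C\,\E\Bigl[|\veps|\sum_{k^{1-\alpha}<\veps^2}k^{-(1+\alpha)/2}\Bigr]\le C\sigma^2,\\
\sum_k\frac{\E[D_k^4]}{s_k^4}&\le C\,\E\Bigl[\veps^4\sum_{k^{1-\alpha}\ge\veps^2}k^{\alpha-2}\Bigr]\le C\sigma^2 .
\end{align*}
The first line and Kronecker's lemma give $P_n=\sum_{k\le n}D_k+o(s_n)$ a.s. By \eqref{WJ} and dominated convergence, $\sum_{k\le n}\E_k[D_k^2]$ and its expectation are both equivalent to $g_0^2\tau^2s_n^2$. By the second line and (M$_1$), so is $\sum_{k\le n}D_k^2$. Hence (M$_2$) yields
\begin{equation}\label{PLIL}
\limsup_{n\to\infty}\ \pm\frac{P_n}{g_0s_n\sqrt{2\LL n}}=\tau\qquad\text{a.s.}
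\end{equation}

\subsection*{The term $Q_n$}
We may assume that $a\le2a_0/(1+\alpha)$, because at this value the last term of \eqref{RATE} is already absorbed by the second. In particular $a<4$. Put $\lambda_k=k^{(a_0-2)/a}$. For $u\in J_0$,
\begin{equation}\label{WX}
\E_k[W_k(u)\|X_k\|^2]\le C\lambda_k^2,\qquad\E_k[W_k(u)\|X_k\|]\le C\lambda_k .
\end{equation}
The first bound is immediate under (H$_4$). Otherwise, H\"older's inequality bounds its left side by
$$
\bigl(\E_k[W_k(u)\|X_k\|^a]\bigr)^{2/a}\bigl(\E_k[W_k(u)]\bigr)^{1-2/a}\le Ch_k^{-2/a}.
$$
The second bound follows from the first by the Cauchy-Schwarz inequality.

Let $e_k=\lambda_k\|\delta_k\|$. By Lemma \ref{LSIR}, $e_k=o(k^{a_0/a-1})$, so $e_k\to0$ a.s. The increments $q_k=Q_k-Q_{k-1}$ satisfy $|q_k|\le CW_k(h_k+\|\delta_k\|\|X_k\|)$ by (H$_3$), whence $\E_k[q_k^2]\le C(h_k+e_k^2/h_k)$. We use the random normalization $U_n=s_n+\sum_{k\le n}e_k$, which is predictable. Since $1/h_k=s_k^{2-r}\le U_k^{2-r}$ and $r>1$,
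$$
\sum_k\frac{\E_k[q_k^2]}{U_k^2}\le C\sum_k\frac{h_k}{s_k^2}+C\Bigl(\sup_ke_k\Bigr)\sum_k\frac{U_k-U_{k-1}}{U_k^r}<\infty\qquad\text{a.s.}
$$
Therefore, by (M$_1$),
\begin{equation}\label{Q}
Q_n=\sum_{k=k_0}^n\bigl(b_k(x)+\pi_k(x)\bigr)+o(U_n)\qquad\text{a.s.}
\end{equation}
where
\begin{align*}
b_k(u)&=\int_\dR K(y)\bigl(f(u+h_ky)-f(x)\bigr)g(t_k,u+h_ky)\,dy,\\
\pi_k(u)&=\E_k\bigl[W_k(u)\bigl(f(\theta'X_k)-f(t_k'X_k)\bigr)\bigr].
\end{align*}
We have $|b_k(x)|\le Ch_k$ and, by \eqref{WX}, $|\pi_k(u)|\le Ce_k$. Thus $Q_n=\cO(n^{1-\alpha})+o(s_n)+o(n^{a_0/a})$, and \eqref{RATE} follows from \eqref{DEC}, \eqref{NV} and \eqref{PLIL}.

Under (H$_5$), we have in addition
\begin{equation}\label{BIAS}
\sum_{k=k_0}^nb_k(x)=g_0\beta s_n+o(s_n)\qquad\text{a.s.}
\end{equation}
For $\alpha>1/3$, this is because $n^{1-\alpha}=o(s_n)$. In the other case, expand $f$ to the second order and write $g(t_k,x+h_ky)=g(t_k,x)+h_ky(\partial_ug(\theta,x)+o(1))$. The term of order $h_k$ vanishes by the symmetry of $K$, whatever the value of $t_k$. We are left with
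$$
\frac{b_k(x)}{h_k^2}\to\Bigl(\frac{g_0f''(x)}2+f'(x)\partial_ug(\theta,x)\Bigr)\int_\dR y^2K(y)\,dy .
$$
Since $s_n^{-1}\sum_{k\le n}h_k^2$ tends to $5/3$ if $\alpha=1/5$ and to $0$ if $\alpha>1/5$, we obtain \eqref{BIAS}.

When $a=2a_0/(1+\alpha)$, we have $\sum_{k\le n}e_k=o(s_n)$, so $Q_n/s_n\to g_0\beta$ a.s. Then \eqref{LIL} and \eqref{CLT} follow from \eqref{PLIL} and \eqref{CCLT}. \qed

\section{PROOF OF THEOREM \ref{T2}}

\subsection*{The effect of the estimated index}
Under (H$_4$), Appendix A applies with $a=2$ and $e_k=\|\delta_k\|$. Summing \eqref{SIR} gives, a.s.,
\begin{equation}\label{SUMD}
\sum_{k=1}^n\|\delta_k\|=\cO(B_n)+o(s_n),\qquad\sum_{k=1}^n\delta_k=-\Sigma^{-1}A_n+o(s_n+B_n).
\end{equation}
Hence, by \eqref{DEC}, \eqref{NV}, \eqref{Q} and \eqref{BIAS},
\begin{equation}\label{EXP}
n\bigl(\wh f_n(x)-f(x)\bigr)=(1+o(1))\Bigl(\frac{P_n}{g_0}+\beta s_n+\Pi_n\Bigr)\qquad\text{a.s.}
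\end{equation}
where $\Pi_n=Q_n/g_0-\beta s_n+\cO(1)=\cO(B_n)+o(s_n)$.

If $f$ is $C^1$ near $x$, we can identify $\Pi_n$. On $\{W_k(u)\ne0\}$, consider
$$
\bigl|f(\theta'X_k)-f(t_k'X_k)+f'(x)\delta_k'X_k\bigr|.
$$
For $\|X_k\|\le M$, this is uniformly $o(\|\delta_k\|)$ as $k\to\infty$ and $u\to x$, since both arguments of $f$ tend to $x$. For $\|X_k\|>M$, it is at most $C\|\delta_k\|\|X_k\|^2/M$. Moreover, $\E_k[W_k(u)X_k]\to g_0m(\theta,x)$ by (H$_4$). Using \eqref{WX} and letting $M\to\infty$, we find that a.s.
\begin{equation}\label{PI}
\pi_k(u)=-g_0f'(x)m(\theta,x)'\delta_k+o(\|\delta_k\|)\qquad\text{as }k\to\infty,\ u\to x .
\end{equation}
Together with \eqref{Q} and \eqref{SUMD}, this gives
\begin{equation}\label{LIN}
\Pi_n=v'A_n+o(s_n+B_n)\quad\text{a.s.},\qquad v=f'(x)\Sigma^{-1}m(\theta,x).
\end{equation}

\subsection*{Sufficiency}
We follow the classical proof of Feller's strong law \cite{FEL}. Let $c_n=s_n\sqrt{\LL n}$. The number $N(y)$ of integers $n$ with $c_n<y$ is of exact order $y^r(\LL y)^{-r/2}$. Hence, for any $\lambda>0$,
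\begin{equation}\label{SERIES}
\eqref{MOM}\iff\E[N(R^2)]<\infty\iff\sum_n\dP(R^2>\lambda c_n)<\infty .
\end{equation}
As $(c_n)$ is regularly varying of index $1/r\in\,]1/2,1[$,
$$
y^2\sum_{c_n\ge y}c_n^{-2}+y\sum_{c_n<y}c_n^{-1}\le C(1+N(y)).
$$
Under \eqref{MOM}, the series $\sum c_n^{-2}\E[R^4\rI_{\{R^2\le c_n\}}]$ and $\sum c_n^{-1}\E[R^2\rI_{\{R^2>c_n\}}]$ are therefore finite. By truncation, $\sum\xi_n/c_n$ converges a.s. Kronecker's lemma gives $S_n=o(c_n)$, hence $B_n=o(c_n)$ a.s. Now \eqref{LIL} follows from \eqref{EXP} and \eqref{PLIL}.

\subsection*{A lower bound}
Assume (E). Then $X-\mu=R\Sigma^{1/2}\omega$, with $\omega$ uniform on the sphere and independent of $R$. Thus $\xi_k=R_k^2\zeta_k-\Sigma\theta$, where $\zeta=\Sigma^{1/2}\omega\omega'\Sigma^{1/2}\theta$ is bounded, $\E[\zeta]=\Sigma\theta/p$ and $\E[R^2]=p$. For $e\ne0$, we have $e'\zeta\ne0$ a.s. Hence $\E|e'\zeta|$ is bounded below on the unit sphere, and there is $c_\zeta>0$ such that
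\begin{equation}\label{ZETA}
\dP(|e'\zeta|\ge c_\zeta)\ge c_\zeta\qquad\text{whenever }\|e\|=1 .
\end{equation}
Put $\Phi(t)=\E[\min(R^4/t^2,1)]$ and $H_{n,j}=\sum_{k=j}^n1/k$, so that $A_n=\sum_{j\le n}H_{n,j}\xi_j$.

\begin{lem}\label{LB}
Assume \textup{(E)}. Let $v,w$ be any two vectors, not both zero, and let $L_n=v'A_n-w'S_n$. Suppose that, along a subsequence, $\kappa_n^2/n\to\infty$ and $L_n/\kappa_n\to0$ in probability. Then $n\Phi(\kappa_n)\to0$ along this subsequence. If $w=0$, then also $v'\Sigma\theta=0$.
\end{lem}

\begin{proof}
We have $L_n=\sum_jw_{n,j}'\xi_j$ with $w_{n,j}=H_{n,j}v-w$. The function $s\mapsto v\log(1/s)-w$ has at most one zero, and $|H_{n,j}-\log(n/j)|\le1/j$. So, for $n$ large, at least $cn$ of the vectors $w_{n,j}$ have norm at least $c$.

Let $\xi^*=R_*^2\zeta_*-\Sigma\theta$ be an independent copy of $\xi$. Then
$$
\bigl|\E[e^{iyL_n/\kappa_n}]\bigr|^2\le\exp\Bigl(-\sum_{j=1}^n\E\Bigl[1-\cos\frac{y\,w_{n,j}'(\xi-\xi^*)}{\kappa_n}\Bigr]\Bigr).
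$$
The left side tends to $1$ uniformly for $y\in[0,1]$, so the sum tends to $0$ uniformly. We integrate over $y$ and use $1-(\sin t)/t\ge c\min(t^2,1)$ to obtain
$$
\sum_{j=1}^n\E\bigl[\min\bigl(\kappa_n^{-2}(w_{n,j}'(\xi-\xi^*))^2,1\bigr)\bigr]\to0 .
$$
Choose $M$ with $\dP(R_*^2\|\zeta_*\|\le M)\ge1/2$. For a unit vector $e$, we have $|e'(\xi-\xi^*)|\ge c_\zeta R^2/2$ on the intersection of the three independent events
$$
\{|e'\zeta|\ge c_\zeta\},\qquad\{R_*^2\|\zeta_*\|\le M\},\qquad\{R^2\ge2M/c_\zeta\}.
$$
By \eqref{ZETA}, the contribution of $\{R^2\ge2M/c_\zeta\}$ to $n\Phi(\kappa_n)$ thus tends to $0$. That of the complement is $\cO(n/\kappa_n^2)$. This proves the first claim.

It follows that $n\dP(R^2>\kappa_n)\to0$ and $n\E[R^4\rI_{\{R^2\le\kappa_n\}}]=o(\kappa_n^2)$. As $n\Psi(\kappa_n)=1$, we also get $n\E[R^2\rI_{\{R^2>\kappa_n\}}]\sim\kappa_n$. With probability tending to one, $v'A_n$ equals
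$$
\sum_{j=1}^nH_{n,j}\,v'\bigl(R_j^2\rI_{\{R_j^2\le\kappa_n\}}\zeta_j-\Sigma\theta\bigr).
$$
Since $\sum_jH_{n,j}=n$ and $\sum_jH_{n,j}^2\le2n$, this sum has variance $o(\kappa_n^2)$ and mean $-\kappa_n(v'\Sigma\theta/p+o(1))$. Hence $v'A_n/\kappa_n\to-v'\Sigma\theta/p$ in probability, which proves the second claim.
\end{proof}

For the vector $v$ of \eqref{LIN}, Lemma \ref{LE} gives $v'\Sigma\theta=xf'(x)$. Consequently, under (E) and (ND), along every subsequence on which $\kappa_n^2/n\to\infty$,
\begin{equation}\label{NONZERO}
v'A_n/\kappa_n\ \text{ does not tend to zero in probability.}
\end{equation}

\subsection*{Necessity}
Suppose that \eqref{MOM} fails. For $\eta>0$, let
$$
\Omega_\eta=\Bigl\{\limsup_{n\to\infty}\frac{|v'A_n|-\eta B_n}{c_n}=+\infty\Bigr\}.
$$
By \eqref{EXP}, \eqref{LIN} and \eqref{PLIL}, the divergence \eqref{NOLIL} holds a.s. on $\Omega_\eta$. Changing finitely many $\xi_j$ changes $A_n$ and $B_n$ by $\cO(\log n)$, so $\Omega_\eta$ is a tail event. It is thus enough to find $\eta$ such that $\dP(\Omega_\eta)>0$. There are two cases.

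Assume first that $\kappa_n/c_n\to\infty$ along a subsequence. By \eqref{NONZERO}, there are $c>0$ and a further subsequence on which $\dP(|v'A_n|\ge2c\kappa_n)\ge2c$. By Lemma \ref{LK}, we can choose $\eta$ such that $\dP(\eta B_n>c\kappa_n)\le c$ for all $n$. Along this subsequence, the events $\{|v'A_n|-\eta B_n\ge c\kappa_n\}$ have probability at least $c$. So does their upper limit, whence $\dP(\Omega_\eta)\ge c$.

Assume now that $\kappa_n\le Cc_n$ for all $n$. By \eqref{SERIES}, there is a sequence $y_j\to\infty$ with $\sum\dP(R^2>y_jc_j)=\infty$. Let $B^{(j)}$ be the value of $B_{2j}$ when $\xi_j$ is replaced by $0$. It is independent of $X_j$, and $\E[B^{(j)}]\le Cc_j$ by Lemma \ref{LK}. Choose $M$ so that every $F_j=\{B^{(j)}\le Mc_j\}$ has probability at least $1/2$. With $c=c_\zeta\|v\|$, put
$$
E_j=\{R_j^2>y_jc_j,\ |v'\zeta_j|\ge c\},\qquad G_j=E_j\cap F_j .
$$
Then $\dP(G_j)\ge\dP(E_j)/2$, so $\sum\dP(G_j)=\infty$. For $i\ne j$,
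$$
\dP(G_i\cap G_j)\le\dP(E_i)\dP(E_j)\le4\dP(G_i)\dP(G_j).
$$
By the Kochen-Stone lemma \cite{KS}, these two facts imply that infinitely many $G_j$ occur with probability at least $1/4$. Take $\eta$ such that $\eta\|\zeta\|\le c/2$ a.s. Since $1/2\le H_{2j,j}\le3/2$, we have on $G_j$
\begin{align*}
|v'A_{2j}|-\eta B_{2j}&\ge H_{2j,j}\bigl(|v'\xi_j|-\eta\|\xi_j\|\bigr)-(\|v\|+\eta)Mc_j\\
&\ge(cy_j/4-C)\,c_j .
\end{align*}
As $c_{2j}\le Cc_j$, we conclude that $\dP(\Omega_\eta)\ge1/4$. \qed

\section{PROOFS OF THEOREMS \ref{T3} AND \ref{T4}}

\subsection*{Proof of Theorem \ref{T3}}
By Lemma \ref{LK}, $B_n=\cO_{\dP}(\kappa_n)$, and \eqref{TAIL} is equivalent to $\kappa_n=o(s_n)$. Sufficiency therefore follows from \eqref{EXP} and \eqref{CCLT}.

Assume now (E) and (ND). With $\Delta_n=s_n+\kappa_n$ and $L_n=v'A_n$, relations \eqref{EXP} and \eqref{LIN} give
\begin{equation}\label{EXPP}
n\bigl(\wh f_n(x)-f(x)\bigr)=\frac{P_n}{g_0}+\beta s_n+L_n+o_{\dP}(\Delta_n).
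\end{equation}
The sequence $(L_n/\kappa_n)$ is tight. Every subsequence thus has a further subsequence on which $s_n/\Delta_n\to\lambda\in[0,1]$ and $L_n/\kappa_n$ converges in law to some $L$. Since $L_n$ is $\mathcal X$-measurable, \eqref{CCLT} shows that along it
\begin{equation}\label{SUB}
\frac n{\Delta_n}\bigl(\wh f_n(x)-f(x)\bigr)\liml\lambda G+(1-\lambda)L,
\end{equation}
where $G\sim\cN(\beta,\tau^2)$ is independent of $L$. The left side is the ratio \eqref{ORDER}. If $\lambda>0$, the limit has a density. If $\lambda<1$, then $\kappa_n\ge cs_n$, so $\dP(L\ne0)>0$ by \eqref{NONZERO}. The limit is thus never a.s. zero, which proves the assertions about \eqref{ORDER}.

If \eqref{TAIL} fails, we can choose the subsequence so that $\lambda<1$. When $\lambda=0$, the left side of \eqref{CLT} is not tight. When $0<\lambda<1$, it converges in law to $G+(1/\lambda-1)L$ along the subsequence. This law differs from that of $G$, because the characteristic function of $G$ never vanishes and that of $L$ is not identically $1$. In both cases \eqref{CLT} fails. \qed

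\subsection*{Proof of Theorem \ref{T4}}
By Karamata's theorem, $\Psi(t)/\dP(R^2>t)$ has a positive finite limit, so $\kappa_n$ and $\ell_n$ are of the same order. The variable $\chi=v'\zeta$ is bounded and independent of $R$. Hence, for $y>0$,
$$
n\dP(\pm R^2\chi>y\ell_n)\to y^{-\gamma}\,\E[\max(\pm\chi,0)^\gamma].
$$
By Skorokhod's functional limit theorem for i.i.d. variables in a stable domain of attraction \cite{SKO}, the process $(v'S_{\lfloor ns\rfloor}/\ell_n)$ converges in $D[0,1]$ to the L\'evy process $(\Lambda_s)$ with exponent $\psi$. For $0<\eta<1$, the continuous mapping theorem gives
$$
\frac1{\ell_n}\sum_{\eta n<k\le n}\frac{v'S_k}k\liml\int_\eta^1\frac{\Lambda_s}s\,ds .
$$
By Lemma \ref{LK}, the omitted terms have a sum of $L^1$ norm at most $C\kappa_{\lfloor\eta n\rfloor}/\ell_n\le C\sqrt\eta$. Also $\E|\Lambda_s|=Cs^{1/\gamma}$. Letting $\eta\to0$, we get
$$
\frac{v'A_n}{\ell_n}\liml\int_0^1\frac{\Lambda_s}s\,ds=\int_0^1\log(1/s)\,d\Lambda_s .
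$$
The exponent of this limit is $\int_0^1\psi(y\log(1/s))\,ds=\Gamma(1+\gamma)\psi(y)$, so it has the law of $\cS$. Both assertions now follow from \eqref{EXPP} and \eqref{CCLT}. \qed

\section{PROOFS OF THEOREMS \ref{T5} AND \ref{T6}}

\subsection*{Proof of Theorem \ref{T5}}
We assume that $1/5\le\alpha<1/3$, or that $1/3\le\alpha<1/2$ and $X$ has a moment of order $2/(1-\alpha)$. Let $x_n=\wh\theta_n^{\,\prime}z$ and $\kappa_n^*=\kappa_n+\sqrt{n\LL n}=\cO(\Delta_n)$. By Lemmas \ref{LSIR} and \ref{LK},
\begin{equation}\label{XN}
n(x_n-x)=\cO_{\dP}(\kappa_n^*),\qquad n(x_n-x)=-z'\Sigma^{-1}S_n+o_{\dP}(\Delta_n).
\end{equation}
Fix $M>0$ and let $J_n=\{u:|u-x|\le M\kappa_n^*/n\}$. These intervals shrink to $x$. We study $N_n(u)$ and $P_n(u)+Q_n(u)$ uniformly on $J_n$.

Let $\mathcal M_n(u)$ be the martingale part of either sum. Since $K$ is Lipschitz, $W_k(u)$ is absolutely continuous in $u$. Its derivative $\dot W_k(u)$ is bounded by $Ch_k^{-2}$ and vanishes unless $u-t_k'X_k\in h_k\operatorname{supp}K$. By (H$_3$) and Lemma \ref{LE},
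$$
\E\bigl[\dot W_k(u)^2\bigl(1+(Y_k-f(x))^2\bigr)\bigr]\le Ch_k^{-3},\qquad u\in J_0 .
$$
By Fubini's theorem, $\mathcal M_n(u)-\mathcal M_n(x)$ is the integral over $[x,u]$ of a martingale with $L^2$ norm at most $Cn^{(1+3\alpha)/2}$. Hence
$$
\E\Bigl[\sup_{u\in J_n}|\mathcal M_n(u)-\mathcal M_n(x)|\Bigr]\le CM\kappa_n^*\,n^{(3\alpha-1)/2}=o(\Delta_n).
$$
The last equality is clear for $\alpha<1/3$. In the other case, Lemma \ref{LK} gives $\kappa_n^*=o(n^{1-\alpha})$, so the bound is $o(s_n)$.

We turn to the compensators. By \eqref{WJ}, that of $N_n(u)$ is $ng_0+o(n)$ uniformly on $J_n$. Since $\Delta_n=o(n)$, it follows that $N_n(u)/n\to g_0$ in probability, uniformly on $J_n$. The derivative of $u\mapsto(f(u)-f(x))g(t,u)$ is bounded near $(\theta,x)$ and tends to $g_0f'(x)$ at that point. Therefore, uniformly on $J_n$,
$$
\sum_{k=k_0}^n\bigl(b_k(u)-b_k(x)\bigr)=n(u-x)\bigl(g_0f'(x)+o(1)\bigr)\qquad\text{a.s.}
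$$
By \eqref{PI}, \eqref{SUMD} and $|\pi_k(u)|\le C$, the sum of the $\pi_k(u)-\pi_k(x)$ is a.s. $o(s_n+B_n)$, uniformly on $J_n$. Altogether, uniformly on $J_n$,
$$
P_n(u)+Q_n(u)=P_n+Q_n+ng_0f'(x)(u-x)+o_{\dP}(\Delta_n).
$$
As $M$ is arbitrary, \eqref{XN} allows us to take $u=x_n$. By \eqref{DEC} and \eqref{LIN},
\begin{equation}\label{EXPZ}
n\bigl(\wh f_n(x_n)-f(x)\bigr)=\frac{P_n}{g_0}+\beta s_n+L_n+o_{\dP}(\Delta_n),
\end{equation}
where now $L_n=v'A_n-w'S_n$ with $w=f'(x)\Sigma^{-1}z$. Since $L_n=\cO_{\dP}(\kappa_n)$, condition \eqref{TAIL} implies \eqref{PRED}. For $\alpha\ge1/3$, this condition holds because $2/(1-\alpha)\ge4/(1+\alpha)$.

For the converse, we select a subsequence in the manner of P\'olya peaks. By assumption $w\ne0$, and Lemma \ref{LK} gives $\kappa_n/n^{1/q}\to0$ for some $1<q<r$. If \eqref{TAIL} fails, then $\kappa_j\ge cj^{1/r}$ for infinitely many $j$. For each such $j$, let $n$ maximize $\kappa_n/n^{1/q}$ over $n\ge j$. Then
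$$
\kappa_n\ge cn^{1/r}\qquad\text{and}\qquad\kappa_{2n}\le\varrho\kappa_n,\quad\text{where }\varrho=2^{1/q}<2 .
$$
The function $\min(y^2,y)-\min(y^2/\varrho,y)$ vanishes for $y\ge\varrho$, and so is at most $4\min(y^2,1)$. Consequently, along these integers $n$,
$$
4n\Phi(\kappa_n)\ge n\Psi(\kappa_n)-n\varrho\Psi(\varrho\kappa_n)\ge1-\varrho/2>0 .
$$
By Lemma \ref{LB}, no limit in law of $L_n/\kappa_n$ along them is a.s. zero. The last paragraph of the proof of Theorem \ref{T3}, applied to \eqref{EXPZ} instead of \eqref{EXPP}, shows that \eqref{PRED} fails. \qed

\subsection*{Proof of Theorem \ref{T6}}
The vector $V=\Sigma^{-1/2}(X_2-X_1)$ is spherically symmetric. Hence $\E[V\sgn(e'V)]=c_*e$ for every unit vector $e$, where $c_*=\E|e'V|>0$ does not depend on $e$. Taking for $e$ the normalized columns of $\Sigma^{1/2}$, we see that $\cG=\E[(X_2-X_1)\sgn(X_2-X_1)']$ has entries $c_*\Sigma_{ij}/\sqrt{\Sigma_{jj}}$. Thus $\cG\diag(\cG)=c_*^2\Sigma$.

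The summands of $\cG_n$ with even index are i.i.d. and square integrable, and so are those with odd index. The Hartman-Wintner law gives $\cG_n-\cG=\cO(\sqrt{\LL n/n})$, and therefore
$$
\theta_n^*-\theta^*=\cO\Bigl(\sqrt{\frac{\LL n}n}\Bigr)\qquad\text{a.s.}
$$
The proofs of \eqref{EXP} and \eqref{EXPZ} use only two properties of the index estimator: it is adapted, and it satisfies \eqref{SIR}. Here \eqref{SIR} holds with $S_n$ replaced by $0$. Those proofs therefore apply with $A_n$, $B_n$ and $\kappa_n$ replaced by $0$. In particular, $\kappa_n^*=\sqrt{n\LL n}$ is $o(n^{1-\alpha})$ for every $\alpha<1/2$. The conclusions follow from \eqref{CCLT} and \eqref{PLIL}. \qed

\end{document}
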